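# Honest bias-reduced double-robust inference beyond root-$n$ sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusting for high-dimensional confounders requires regularisation, whose bias can invalidate confidence intervals for the average treatment effect. Avagyan and Vansteelandt (2017) obtained uniformly valid intervals under misspecification when the two working models together have $o(\sqrt n/\log p)$ non-zero coefficients. Later work imposes this bound on one model only. We show that it need not hold for either. It suffices to impose it on the *weak* coefficients of one model, meaning those below a constant multiple of $\sqrt{\log p/n}$. That model may have $n^{1-c}$ further coefficients at unknown positions, for any fixed $c>0$, and the other model may be dense and misspecified. The restricted model can be the propensity score model, correct or not, or a correct outcome model. A single estimator, computable in linear time, covers both cases. Lower bounds show that its dependence on the number of weak coefficients is minimax optimal.

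## 1 Introduction

The average treatment effect (ATE) of a binary treatment is the difference between two counterfactual means. In observational studies it is often estimated by a double-robust (DR) estimator, which combines a working model $\mathcal A$ for treatment with a working model $\mathcal B$ for outcome. When the number of covariates $p$ exceeds the sample size $n$, both models must be regularised. Honest inference then requires that the resulting bias be negligible, uniformly over the laws under consideration.

Building on Vermeulen and Vansteelandt (2015), Avagyan and Vansteelandt (2017) proposed penalised nuisance parameter estimators with this aim. Let $\gamma^*$ and $\beta^*$ be their population limits. Their Proposition 1 says that estimating these limits perturbs the $\sqrt n$-scaled DR estimator by

$$O_P\{(\|\gamma^*\|_0+\|\beta^*\|_0)\log p/\sqrt n\},\tag{1}$$

even when both models are wrong. Tan (2020) works under the same sparsity condition.

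That condition has since been weakened. Smucler et al. (2019) need only a product condition when both models are correct. Bradic et al. (2019b), also for correct models, need $o(\sqrt n/\log p)$ coefficients in one model and moderate sparsity in the other. Athey et al. (2018) and Wang and Shah (2024) need one specified model to be correct with $o(\sqrt n/\log p)$ coefficients, and leave the other nuisance function unrestricted. Liu et al. (2023) achieve this without knowing which model is the sparse one. For $p\gg n$ and an unknown covariate law, all results on the ATE that we know of require at least one model to be this sparse, exactly or approximately. Lower bounds for related problems (Cai and Guo, 2017; Bradic et al., 2019a) support that requirement.

In this article we show that the requirement concerns only coefficients too small to be detected. We replace $\|\gamma^*\|_0+\|\beta^*\|_0$ in (1) by the number $k_\gamma$ of weak non-zero entries of $\gamma^*$, up to a vanishing term. If $\mathcal B$ is correct, we replace it by $\min(k_\gamma,k_\beta)$. Both vectors may have $n^{1-c}$ other entries. A root-$n$ Wald interval remains available when only one of the two vectors is restricted at all.

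The closest precedent is Li (2017), who distinguished weak from strong signals for a bootstrapped debiased Lasso in a correct linear model, under an irrepresentable condition. Chetverikov et al. (2026) reduce the remainder of the double Lasso in linear regression, with further gains when screening is consistent. Our setting is non-linear and misspecified, so that even an unpenalised fit of $s$ *known* covariates can have bias of order $s/n$. Lin et al. (2024) remove such bias by the jackknife for $s$ up to about $n^{2/3}$; see Robins et al. (2008) and Chang and Kuchibhotla (2026) for higher-order corrections. Here it must also be removed while the covariates are being selected and balanced.

Several of our tools are borrowed:

- Sup-norm balance is used as in Athey et al. (2018) and Liu et al. (2023).
- Comparing a thresholded fit with an oracle fit follows Fan et al. (2018) and Ndaoud (2020).
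- Our gradient estimates use the variance reduction devices of Johnson and Zhang (2013) and Nguyen et al. (2017).
- Stefanski (1989) cancels bias with complex noise, and zeros of the truncated exponential series give complex step sizes in numerical integration (e.g. George et al., 2021).

Section 2 presents the estimator, its asymptotic properties and the lower bounds. Section 3 gives an example and Section 4 discusses limitations. The Appendix completes the proofs.

## 2 Screened and Balanced Bias-Reduced Double-Robust Estimation

### 2.1 Background

We observe $n$ independent copies of $(Y,A,X)$, where $A\in\{0,1\}$ and $X\in\mathbb R^p$ has first entry 1. Under consistency and no unmeasured confounding, $\mu_0=E\{Y(1)\}$ equals $E\{E(Y\mid A=1,X)\}$. The other counterfactual mean is handled by recoding $A$. Write $L=\log\max(p,n)$ and $\lambda=\sqrt{L/n}$.

**Assumption 1.** We have $L=n^{o(1)}$ and, for a known constant $K\ge2$:

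1. $1/K\le P(A=1\mid X)\le1-1/K$;
2. the eigenvalues of $E(XX')$ are at least $1/K$;
3. $E\exp(Z^2/K^2)\le2$ for $Z=AY$, and for $Z=a'X$ with any real unit vector $a$.

Model $\mathcal A$ states that $P(A=1\mid X)=\operatorname{expit}(\gamma'X)$, and model $\mathcal B$ that $E(Y\mid A=1,X)=\beta'X$. For $\eta=(\gamma,\beta)$, the DR estimator averages

$$U(\eta)=\beta'X+A(1+e^{-\gamma'X})(Y-\beta'X).$$

The bias-reduced estimating function $\psi=(\psi_\gamma,\psi_\beta)$ has blocks

$$\psi_\gamma=\frac{\partial U}{\partial\beta}=(1-A-Ae^{-\gamma'X})X,\qquad \psi_\beta=\frac{\partial U}{\partial\gamma}=-Ae^{-\gamma'X}(Y-\beta'X)X.$$

Put $F=EU$ and $\Psi=E\psi$. The blocks of $\Psi$ are the gradients, in $\gamma$ and $\beta$ respectively, of

$$\mathcal L_\gamma(\gamma)=E\{Ae^{-\gamma'X}+(1-A)\gamma'X\},\qquad \mathcal L_\beta(\gamma,\beta)=\tfrac12E\{Ae^{-\gamma'X}(Y-\beta'X)^2\}.$$

Both losses have Hessian $H(\gamma)=E(Ae^{-\gamma'X}XX')$.

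By Lemma 1 in the Appendix, $\Psi$ has a unique real root $\eta^*$. As in Avagyan and Vansteelandt (2017), our target is $\mu^*=F(\eta^*)$. The true parameter of a correct model solves its block of equations, so $\mu^*=\mu_0$ if either model is correct. Moreover,

$$F(\gamma^*,\beta)=\mu^*\ \text{ for all }\beta,\qquad F(\gamma,\beta^*)=\mu^*\ \text{ for all }\gamma\text{ if }\mathcal B\text{ is correct}.\tag{2}$$

We allow complex $\eta$. A prime denotes transposition without conjugation, a dot denotes a derivative, and $\|\cdot\|$ is the Euclidean or operator norm. The projection $\Pi_S$ sets coordinates outside $S$ to zero. Coordinatewise soft and hard thresholding at level $\ell$ are written $\operatorname{soft}_\ell$ and $\operatorname{hard}_\ell$; the latter keeps entries of modulus above $\ell$.

Positive constants $c,C$ depend only on $K$. The symbol $\Lambda$ denotes a factor of the form $(Le^{\sqrt{\log n}})^C$, so that $\Lambda=n^{o(1)}$. All three may change between occurrences.

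### 2.2 Proposal

Fix an integer $1\le d\le n^{1-1/K}$, which limits the size of the fitted models. Let $K_1,\rho,c_0$ be the constants of Lemma 1, and let $\mathcal D$ be the set of real $\eta$ with $\|\gamma\|,\|\beta\|\le K_1$. For a sufficiently large constant $C_\ell$, put

$$R=\lceil L\rceil,\qquad T=\lceil L/c_0\rceil,\qquad \ell=C_\ell\lambda,\qquad \tau=(2+1/c_0)\ell.$$

Take $n$ even and split the sample into a training half and an evaluation half.

**Weighted averages.** Define $\omega_1,\dots,\omega_R\in\mathbb C$ by

$$\prod_{j=1}^R(1+\omega_jz)=\sum_{r=0}^R\frac{z^r}{r!}.$$

Divide a batch of $m$ observations into $R$ equal groups, and give each member of group $j$ the weight $\omega_jR/m$. We write $\mathbb P$ for the weighted sum and $P$ for expectation. The weights sum to one, while their power sums of orders $2,\dots,R$ vanish. This cancels the bias of non-linear functions of $\mathbb P\psi$ up to order $R$.

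A *collection of level $i$* consists of one anchor batch of size $n/(50i^2)$ and $2T+1$ small batches of size $n/(100T^2)$. Sizes are rounded down to multiples of $R$. All collections below are disjoint, and for large $n$ they fit within the training half.

**Fitting.** Let $S\subseteq\{1,\dots,2p\}$ be a set of free coordinates, and let $v$ be a real offset that vanishes on $S$. The *pilot* $\tilde\theta$ for $(S,v)$ results from $T$ updates

$$\theta\leftarrow v+\operatorname{Proj}_{\mathcal D}\operatorname{soft}_{\tilde\lambda}\big[\Pi_S\{\theta-\rho\operatorname{Re}\mathbb P\psi(\theta)\}\big],\qquad \tilde\lambda=L^2/\sqrt n.$$

These start at $v$, and each uses a new small batch.

Let $\mathbb P_*$ refer to the anchor batch and $\mathbb P_0,\dots,\mathbb P_T$ to the remaining small batches. The *run* is

$$\theta_{t+1}=\theta_t-\rho\Pi_S\hat\Psi_t(\theta_t),\qquad \hat\Psi_t(\theta)=\mathbb P_*\psi(\tilde\theta)+\mathbb P_t\{\psi(\theta)-\psi(\tilde\theta)\},\tag{3}$$

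started at $\theta_0=\tilde\theta$ and stopped at $\theta_T$.

**Step 1: screening.** For each block $b\in\{\gamma,\beta\}$, take a collection of level 1, let the whole block be free and set $v=0$. Compute the pilot, and perform (3) with $\operatorname{hard}_\ell$ applied after every update. Let $\hat S_b\subseteq\{1,\dots,p\}$ be the final support, replaced by the empty set if its size exceeds $Ld$.

On a third such collection, compute the pilot with both blocks free. Let $\hat S_0$ index the $\min(d,p)$ largest absolute entries of its $\beta$-block. Put $\hat S=\hat S_\gamma\cup\hat S_\beta\cup\hat S_0$. In Steps 2 and 3, $S$ consists of the coordinates $\hat S$ in both blocks.

**Step 2: balancing.** For an offset $v$, let $\theta(v)$ be the real solution of $\Pi_S\Psi(\theta)=0$ that equals $v$ off $S$. It is obtained by minimising first $\mathcal L_\gamma$ and then $\mathcal L_\beta$. We seek an offset that makes $g(v)=\Psi\{\theta(v)\}$ small in every coordinate. A pilot and run for $(S,v)$ on a collection of level $i$ give the estimate

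$$\hat g^{(i)}(v)=\operatorname{Re}\Pi_{S^c}\hat\Psi_T(\theta_T).$$

A *sweep* of block $b$ starts from an offset $v_0$ and $\check g_0=\hat g_b^{(1)}(v_0)$. Put $\ell_i=\ell\{2-1/(i+1)\}$ and $y_i=\operatorname{soft}_{\ell_i}(\check g_i)$. For $i=0,\dots,T-1$, update block $b$ by

$$v_{i+1,b}=v_{i,b}-\rho y_i,\qquad \check g_{i+1}=\check g_i+\hat g_b^{(i+2)}(v_{i+1})-\hat g_b^{(i+2)}(v_i).\tag{4}$$

The two estimates in (4) use the same new collection. We sweep $\gamma$ starting from zero, and then sweep $\beta$ starting from the result. Call the final offset $\hat v$.

**Step 3: evaluation.** Let $\hat\eta$ be the output $\theta_T$ of a pilot and run for $(S,\hat v)$ on a last collection of level 1. Let $\hat\mu_1$ and $\hat\sigma_1^2$ be the sample mean and variance of $\operatorname{Re}U_i(\hat\eta)$ over the evaluation half. Exchanging the halves gives $n/2$ further values. Let $\hat\mu$ and $\hat\sigma^2$ be the mean and variance of all $n$ values.

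Each observation enters a bounded number of evaluations of $\psi$. Given the weights, the procedure therefore takes $O(np)$ operations.

### 2.3 Asymptotic properties

We call a coefficient *weak* if its absolute value is at most $\tau\asymp\sqrt{L/n}$, and *strong* otherwise. For $b\in\{\gamma,\beta\}$, let $k_b$ be the number of weak non-zero entries of $b^*$, and define

$$s_b=\sum_j\min(1,b_j^{*2}/\lambda^2),\qquad \kappa_b=\tau\sum_j|b_j^*|\,1(|b_j^*|\le\tau).$$

Thus $s_b\le\|b^*\|_0$ and $\kappa_b\le Ck_bL/n$. Strong coefficients do not contribute to $\kappa_b$. We require neither exact sparsity nor a gap between weak and strong coefficients.

**Proposition 1.** *Under Assumption 1, for all large $n$, the following hold with probability at least $1-C/n$.*

*(a) If $s_\gamma\le d$, then, whether or not either model is correct,*
$$|F(\hat\eta)-\mu^*|\le C\kappa_\gamma+\Lambda\sqrt d/n.$$

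*(b) If $s_\beta\le d$ and $\mathcal B$ is correct, then*
$$|F(\hat\eta)-\mu^*|\le C\kappa_\beta+\Lambda\sqrt d/n.$$

*(c) If $s_\gamma\le d$ and $s_\beta\le d$, then $\|\hat\eta-\eta^*\|\le\Lambda\sqrt{d/n}$, whether or not either model is correct.*

The term $\Lambda\sqrt d/n$ is $o(n^{-1/2})$. The next result holds along arbitrary sequences of laws $P_n$, and hence gives uniform validity.

**Corollary 1.** *Let each $P_n$ satisfy Assumption 1 and the hypothesis of (a) or (b). Let $\kappa$ be the corresponding $\kappa_b$, or the smaller one if both apply.*

*(i) We have $\hat\mu_1-\mu^*=O_{P_n}(n^{-1/2}+\kappa)$. If $\sqrt n\kappa\to0$ and $\operatorname{Var}(Y\mid A=1,X)\ge1/K$, then $\sqrt{n/2}\,(\hat\mu_1-\mu^*)/\hat\sigma_1$ converges in distribution to $N(0,1)$.*

*(ii) If $s_\gamma,s_\beta\le d$, then*
$$\sqrt n\Big\{\hat\mu-\frac1n\sum_{i=1}^nU_i(\eta^*)\Big\}=O_{P_n}\big(\sqrt n\kappa+\Lambda\sqrt{d/n}\big).\tag{5}$$
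*Under the two further conditions in (i), $\sqrt n(\hat\mu-\mu^*)/\hat\sigma$ then converges in distribution to $N(0,1)$.*

Expansion (5) is our replacement for (1). It has the same target and influence function. Its remainder vanishes when $k_\gamma L/\sqrt n\to0$, or when $\mathcal B$ is correct and $\min(k_\gamma,k_\beta)L/\sqrt n\to0$. If both models are correct, $U(\eta^*)-\mu_0$ is the nonparametric efficient influence function.

We now give the main argument. The lemmas it uses are proved in the Appendix.

*Proof of Proposition 1.* Put $\epsilon=\sqrt{d/n}$, $\eta^\dagger=\theta(\hat v)$ and $G(\theta)=\theta-\rho\Psi(\theta)$. By Lemma 6, $\theta(v)\in\mathcal D$ at every offset visited in Step 2, and

$$\Pi_S\Psi(\eta^\dagger)=0,\qquad \|\Psi(\eta^\dagger)\|_\infty\le4\ell.\tag{6}$$

The gradient of $F$ is $(\Psi_\beta,\Psi_\gamma)$. At $\eta^\dagger$ it vanishes on $S$, because both blocks use the same set $\hat S$. The linear term in Lemma 4 is therefore zero for $f=F$, and

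$$|F(\hat\eta)-F(\eta^\dagger)|\le\Lambda\epsilon/\sqrt n,\qquad \|\hat\eta-\eta^\dagger\|\le\Lambda\epsilon.\tag{7}$$

It remains to study $\eta^\dagger$. By the definition of $\theta(v)$,

$$\theta(v)-\eta^*=v-\Pi_{S^c}\eta^*+\Pi_S[G\{\theta(v)\}-G(\eta^*)].\tag{8}$$

Let $b=\gamma$ in case (a) and $b=\beta$ in case (b). In either case $\Psi_b(\theta)=\bar H(\theta_b-b^*)$ on $\mathcal D$, where $\bar H$ is an average of matrices $H(\gamma)$. Lemma 1 and block $b$ of (8) then give

$$\|g_b(v)\|+\|\theta_b(v)-b^*\|\le C(\|v_b\|+\|b^*_{\hat S^c}\|).$$

The sweep of block $b$ starts with $v_b=0$. Its initial gradient thus has norm at most $C\|b^*_{\hat S^c}\|$. By Lemmas 5 and 6, the error $e=\eta_b^\dagger-b^*$ satisfies

$$\|e\|^2+\tau\|e_{\hat S^c}\|_1\le C\big(\|b^*_{\hat S^c}\|^2+\tau\|b^*_{\hat S^c}\|_1\big)\le C(\kappa_b+n^{-2}).\tag{9}$$

In case (a), expand $\mu^*=F(\gamma^*,\beta^\dagger)$ about $\gamma^\dagger$ to get

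$$F(\eta^\dagger)-\mu^*=e'\Psi_\beta(\eta^\dagger)+O(\|e\|^2).$$

In case (b), identity (2) and linearity in $\beta$ give

$$F(\eta^\dagger)-\mu^*=e'\Psi_\gamma(\eta^\dagger).$$

By (6), either inner product is at most $4\ell\|e_{\hat S^c}\|_1$ in absolute value. With (7) and (9), this proves (a) and (b).

For (c), Lemma 5 gives $\|\gamma^*_{\hat S^c}\|\le\Lambda\epsilon$. By Lemma 3, the joint pilot in Step 1 satisfies $\|\tilde\beta-\beta^*\|\le\Lambda\epsilon$. At most $d$ entries of $\beta^*$ exceed $\lambda$ in absolute value, and the rest have norm at most $\lambda\sqrt d$. Hence

$$\|\beta^*_{\hat S_0^c}\|\le2\|\tilde\beta-\beta^*\|+\lambda\sqrt d\le\Lambda\epsilon.$$

Now (8) and Lemma 1 give $\|g(v)\|+\|\theta(v)-\eta^*\|\le C\|v\|+\Lambda\epsilon$. Applying Lemma 6 to the two sweeps in turn yields $\|\hat v\|\le\Lambda\epsilon$. Thus $\|\eta^\dagger-\eta^*\|\le\Lambda\epsilon$, and (7) completes the proof. $\Box$

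*Proof of Corollary 1.* Condition on the training half, on the event above. The values $\operatorname{Re}U_i(\hat\eta)$ are i.i.d., with mean $\operatorname{Re}F(\hat\eta)$ and bounded fourth moment. This gives the rate in (i).

Under the variance condition, $U(\eta^\dagger)$ has variance at least $E\{A\operatorname{Var}(Y\mid A=1,X)\}\ge K^{-2}$. By (7), the variance of $\operatorname{Re}U(\hat\eta)$ is also bounded away from zero. Lyapunov's theorem, with Chebyshev's inequality for $\hat\sigma_1^2$, gives normality.

In (ii), the differences $\operatorname{Re}U_i(\hat\eta)-U_i(\eta^*)$ within each half have conditional second moment at most $\Lambda\epsilon^2$, by (c). Their conditional mean is bounded by (a) or (b). This gives (5) and $\hat\sigma^2-\operatorname{Var}U(\eta^*)=o_{P_n}(1)$. Lyapunov's theorem applied to $U_i(\eta^*)$ finishes the proof. $\Box$

The argument shows where the improvement arises. Bound (1) multiplies a gradient of order $\lambda$ by an $\ell_1$ error to which every non-zero coefficient contributes. In (6), the population gradient is exactly zero on the selected coordinates. By (7), estimating those coordinates costs $\Lambda\sqrt d/n$ instead of the usual $d/n$.

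### 2.4 Further properties

The weak coefficients cannot be dispensed with. Consider laws satisfying Assumption 1 for which $\gamma^*$ consists of a strong intercept and at most $k$ weak non-zero entries. Within these, define two classes:

- In $\mathcal P_1$, both models are correct and $\beta^*$ has the same form as $\gamma^*$.
- In $\mathcal P_2$, the models may be wrong and $\beta^*$ consists of a strong intercept alone.

**Proposition 2.** *Let $K$ be sufficiently large and fix $\iota\in(0,1)$. Suppose that $p\ge n$ and $1\le k\le\min\{d-1,p^{(1-\iota)/2}\}$. There is $c_\iota>0$ such that, for $j=1,2$ and all large $n$,*
$$\inf_{\check\mu}\sup_{P\in\mathcal P_j}P\big\{|\check\mu-\mu^*|\ge c_\iota(n^{-1/2}+kL/n)\big\}\ge\tfrac14,$$
*where the infimum is over all estimators.*

In this range, $n^{-1/2}+kL/n$ is therefore the minimax rate in case (a) with $k_\gamma\le k$, and in case (b) with $k_\beta\le k$. Our estimator attains it without knowing $k$.

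The class $\mathcal P_2$ shows that correctness of $\mathcal B$ cannot be omitted from (b). The non-zero slopes used in the proof are of exact order $\lambda$. The cut-off $\tau$ therefore cannot be replaced by one of smaller order.

## 3 Illustration

Take $p=n^2$. Let $\gamma^*$ have $\lfloor n^{0.9}\rfloor$ slopes of absolute value $n^{-0.45}$, and $\lfloor n^{0.4}\rfloor$ further slopes that are arbitrary subject to having Euclidean norm at most 1. All positions and signs are unknown. Let the non-constant covariates be standard Gaussian, conditioned on $|\gamma^{*\prime}X|\le2$. Suppose that $\mathcal A$ holds, and that $Y$ is any uniformly bounded function of $X$ plus standard Gaussian noise.

The propensity score model is far too dense for the ATE results reviewed in Section 1, and the outcome has no structure for them to use. Here, however, $s_\gamma=O(n^{0.9})$ and $\sqrt n\kappa_\gamma=O(n^{-0.1}\log n)$. Take $d=\lfloor n^{0.95}\rfloor$ and $K$ large. By Corollary 1, the interval $\hat\mu_1\pm1.96\,\hat\sigma_1/\sqrt{n/2}$ has length of order $n^{-1/2}$, and its coverage of $\mu_0$ tends to the nominal level uniformly over this family.

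## 4 Discussion

The $\sqrt n/\log p$ limit on double-robust inference applies only to the undetectable coefficients of one working model. Detectable coefficients, up to $n^{1-c}$ of them, leave the minimax rate unchanged, even under misspecification.

These conclusions concern a new estimator, and they have limitations. We assume $\log p=n^{o(1)}$ and a well-conditioned sub-Gaussian design, whereas Lasso analyses often need only a compatibility condition. We treat logistic and linear working models only. When one model is unrestricted, our interval uses half the sample for evaluation, and we do not claim efficiency. Finally, the tuning constants depend on $K$, and the many sample splits were chosen to simplify the proofs. We have not studied finite-sample performance.

## Appendix

Throughout, $n$ is large and $\epsilon=\sqrt{d/n}$, so that $\Lambda\epsilon\to0$. Note that $(1-c_0)^T\le1/n$. The constants in Lemmas 1–4 do not depend on $C_\ell$.

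### A.1 The population equations

Call a real $\eta$ *admissible* if $\mathcal L_\gamma(\gamma)\le\mathcal L_\gamma(0)$ and $\mathcal L_\beta(\gamma,\beta)\le\mathcal L_\beta(\gamma,0)$.

**Lemma 1.** *The functions $F$ and $\Psi$ are entire. On any ball of constant radius, they and their first two derivatives are bounded by $C$. Each loss is strictly convex and coercive in its own block.*

*There are positive constants $K_1,\rho,c_0,c_*,r_0$ with the following properties, where $G=\mathrm{id}-\rho\Psi$ and $\|\eta\|_*=\|\gamma\|+c_*\|\beta\|$.*

1. *Admissible points, including $\eta^*$, lie in $\mathcal D$.*
2. *On $3\mathcal D$, we have $0\preceq I-\rho H(\gamma)\preceq(1-3c_0)I$.*
3. *At complex points within $\|\cdot\|_*$-distance $r_0$ of $3\mathcal D$, we have $\|I-\rho H(\gamma)\|\le1-2c_0$, and $\dot G$ has operator norm at most $1-c_0$ with respect to $\|\cdot\|_*$.*

*Proof.* Each directional derivative is a sum of expectations of products of sub-Gaussian variables, possibly multiplied by $e^{-\gamma'X}$. Hölder's inequality gives the bounds and justifies differentiation under the expectation.

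For $\pi\in[1/K,1-1/K]$ we have $\pi e^{-u}+(1-\pi)u\ge|u|/K-C$. The second and fourth moment bounds give $E|\gamma'X|\ge c\|\gamma\|$. Thus $\mathcal L_\gamma(\gamma)\ge c\|\gamma\|-C$.

For a real unit vector $a$, the Cauchy–Schwarz inequality gives

$$K^{-4}\le[E\{A(a'X)^2\}]^2\le a'H(\gamma)a\;E\{e^{\gamma'X}(a'X)^2\}.$$

So $cI\preceq H\preceq CI$ on bounded real sets. It follows that $\mathcal L_\beta(\gamma,\beta)-\mathcal L_\beta(\gamma,0)\ge c\|\beta\|^2-C\|\beta\|$ for bounded $\gamma$. These bounds determine $K_1$, and then $\rho$ and $c_0$.

The matrix $\dot G$ is block triangular. Its diagonal blocks are $I-\rho H$, and its lower left block is bounded on a fixed neighbourhood of $3\mathcal D$. Choose $c_*$ so that $c_*$ times this bound is at most $c_0$. Then choose $r_0$ small, using the Lipschitz continuity of $H$. $\Box$

### A.2 Complex-weighted averages

Write $\|\cdot\|_{L_q}$ for moment norms. We use Theorem 4.1 of Pinelis (1994). For martingale differences $D_1,\dots,D_m$ and $q\ge2$, it gives, with an absolute constant,

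$$\Big\|\sum_iD_i\Big\|_{L_q}\le C\sqrt q\,\Big\|\Big(\sum_iE_{i-1}|D_i|^2\Big)^{1/2}\Big\|_{L_q}+Cq\,\big\|\max_i|D_i|\big\|_{L_q}.\tag{10}$$

In particular, the left side is at most $Cq\sqrt m\max_i\|D_i\|_{L_q}$.

**Lemma 2.** *Fix complex $\theta,\vartheta$ of norm at most $C$. Let $V=\psi(\theta)$ and $\sigma=1$, or let $V=\psi(\theta)-\psi(\vartheta)$ and $\sigma=\|\theta-\vartheta\|$. Put $\zeta=(\mathbb P-P)V$ for a batch of size $m\ge n/\Lambda$.*

*Apart from one event of probability at most $n^{-5}$, which does not depend on $a$ or $\Phi$, each of the following bounds fails with probability at most $Ce^{-3L}$.*

*(i) For fixed $a$, we have $|a'\zeta|\le C\sigma\|a\|\sqrt{L/m}$.*

*(ii) Let $|S|\le\Lambda d$, and let $\Phi$ be a fixed holomorphic function bounded by $C$ on the ball of radius $c$ in $\mathbb C^S$. Then*
$$|\Phi(\zeta_S)-\Phi(0)-\dot\Phi(0)\zeta_S|\le\Lambda\epsilon/\sqrt n.$$

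*Proof.* We start with the weights. The logarithm of $\prod_j(1+\omega_jz)$ is $z+O(z^{R+1})$. The observation weights $w_i$ therefore satisfy

$$\sum_iw_i=1,\qquad \sum_iw_i^r=0\quad(2\le r\le R).\tag{11}$$

For $|z|\le(R+1)/5$, the truncated series differs from $e^z$ by at most $e^{|z|}(e/5)^{R+1}$. This is less than $e^{-|z|}$, because $e^{7/5}<5$. The series thus has no zero in that disc, whence $|\omega_j|\le5/R$ and $|w_i|\le5/m$.

Next we truncate. Let $\mathcal E$ be the event that $|\gamma'X|\le C\sqrt{\log n}$ for the $\gamma$-blocks of both $\theta$ and $\vartheta$. Choose $C$ so that $P(\mathcal E^c)\le n^{-6}$, and put $V^\circ=V1_{\mathcal E}$. With $q=3R$ and $Q=qR$, the mean value inequality and Hölder's inequality give

$$\|a'V\|_{L_2}\le C\sigma\|a\|,\qquad \|a'V^\circ\|_{L_Q}\le Ce^{C\sqrt{\log n}}Q^{3/2}\sigma\|a\|\le\Lambda\sigma\|a\|.$$

Except with probability $n^{-5}$, $\zeta$ differs from $Z=(\mathbb P-P)V^\circ$ by a fixed vector of norm at most $C\sigma n^{-3}$. It thus suffices to treat $Z$.

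Inequality (10) bounds $\|a'Z\|_{L_q}$ by $\sigma\|a\|(C\sqrt{L/m}+\Lambda/m)$. Markov's inequality proves (i).

For (ii), restrict all vectors to $S$. Write $Z=\sum_ih_i$ with $h_i=w_i(V_i^\circ-PV^\circ)$, and put $Z_i=Z-h_i$. By (10) and Minkowski's inequality, there is a number $x=\Lambda\epsilon$ for which:

- $\|Z\|$ and $\|Z_i\|$ have $L_Q$-norm at most $x$;
- $\|h_i\|$ has $L_Q$-norm at most $x/\sqrt m$;
- $a'h_i$ has $L_Q$-norm at most $\Lambda\|a\|/m$.

Expand $\Phi=\sum_r\Phi_r$ in homogeneous polynomials. By Cauchy's estimate and polarisation, the symmetric multilinear form of $\Phi_r$ has norm at most $C^r$ for $r\ge1$.

The first $R$ cumulants of $a'Z$, formed without conjugation, vanish by centring and (11). Hence $E(a'Z)^r=0$ for $1\le r\le R$. Powers of linear forms span the homogeneous polynomials, so $E\Phi_r(Z)=0$ for these $r$.

Now expand $\Phi_r(Z_i+h_i)-\Phi_r(Z_i)$ multilinearly. Conditioning on $Z_i$ bounds the $L_q$-norm of the part linear in $h_i$ by $C^rx^{r-1}\Lambda/m$. Hölder's inequality bounds the other terms together by $C^rx^r/m$.

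The $i$th Doob martingale difference of $\Phi_r(Z)$ equals $(E_i-E_{i-1})\{\Phi_r(Z)-\Phi_r(Z_i)\}$. Thus (10) gives

$$\|\Phi_r(Z)\|_{L_q}\le\Lambda(Cx)^{r-1}/\sqrt m\qquad(2\le r\le R),$$

with $\Lambda$ and $C$ independent of $r$. Since $x\to0$, these bounds sum to at most $\Lambda\epsilon/\sqrt n$, and Markov's inequality applies.

Finally, $\|Z\|\le ex$ except with probability $e^{-Q}$. On that event the terms of degree above $R$ total at most $1/n$. $\Box$

We apply Lemma 2 conditionally on earlier batches, to $O(T^2)$ noise vectors and $O(pT^3)$ choices of $a$ or $\Phi$. The total failure probability is $O(1/n)$. Lemmas 3–6 are stated on the complementary event.

### A.3 The pilot and the run

In this subsection, $\bar\theta\in\mathcal D$ is fixed and satisfies $\Pi_S\Psi(\bar\theta)=0$.

**Lemma 3.** *If $\sum_{j\in S}\min(1,\bar\theta_j^2/\lambda^2)\le\Lambda d$, then the pilot for $(S,\Pi_{S^c}\bar\theta)$ is within $\Lambda\epsilon$ of $\bar\theta$.*

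*Proof.* The iterates lie in $2\mathcal D$. By Lemma 2(i), the noise in each update has sup norm at most $\tilde\lambda$. For real $a,e,z$ with $|z|\le\tilde\lambda$,

$$|\operatorname{soft}_{\tilde\lambda}(a+e+z)-a|\le|e|+\min(|a|,2\tilde\lambda).$$

Apply this on $S$ with $a=\bar\theta_j$ and $e=G_j(\theta)-G_j(\bar\theta)$. Projection on $\mathcal D$ does not increase the error in either block. Each update therefore multiplies the $\|\cdot\|_*$-error by at most $1-c_0$ and adds at most $\Lambda\epsilon$. $\Box$

Define

$$M_t(\theta)=-\rho\sum_{j=0}^{t-1}\{\Pi_S\dot G(\theta)\}^j\Pi_S.$$

This matrix has range in $\mathbb C^S$. By Lemma 1 it is bounded and Lipschitz on $\mathcal D$, uniformly in $t$.

**Lemma 4.** *Let $|S|\le\Lambda d$. Consider (3) with fixed real $\tilde\theta$ and $\theta_0$, possibly different, both within $\Lambda\epsilon$ of $\bar\theta$. Suppose that $\theta_0=\bar\theta$ off $S$, and put $\bar\xi=(\mathbb P_*-P)\psi(\bar\theta)$.*

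*Then $\|\theta_t-\bar\theta\|\le\Lambda\epsilon$ for $t\le T$. For any fixed holomorphic $f$ bounded by $C$ on $\mathcal N=\{\theta:\|\theta-\bar\theta\|_*<r_0\}$,*
$$|f(\theta_t)-f(\bar\theta)-\dot f(\bar\theta)M_t(\bar\theta)\bar\xi|\le\Lambda\epsilon/\sqrt n+C(1-c_0)^t\|\theta_0-\bar\theta\|.\tag{12}$$
*With an error of the same order in each coordinate, $\hat\Psi_t(\theta_t)$ equals*
$$\Psi(\bar\theta)+\{I+\dot\Psi(\bar\theta)M_t(\bar\theta)\}\bar\xi.\tag{13}$$

*Proof.* Put

$$\xi=(\mathbb P_*-P)\psi(\tilde\theta),\qquad \zeta_t=(\mathbb P_t-P)\{\psi(\theta_t)-\psi(\tilde\theta)\},$$

and let $G_x(\theta)=\theta-\rho\Pi_S\{\Psi(\theta)+x\}$. The run is then $\theta_{t+1}=G_\xi(\theta_t)-\rho\Pi_S\zeta_t$. On $\bar\theta+\mathbb C^S$,

$$G_x(\theta)-\bar\theta=\Pi_S\{G(\theta)-G(\bar\theta)-\rho x\}.$$

If $\|x_S\|\le c$, then $G_x$ is therefore a contraction of $\mathcal N\cap(\bar\theta+\mathbb C^S)$ into itself.

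While $\theta_t\in\mathcal N$, Lemma 2(i) gives $\|\xi_S\|+\|\zeta_{t,S}\|\le\Lambda\epsilon$. Hence

$$\|\theta_{t+1}-\bar\theta\|_*\le(1-c_0)\|\theta_t-\bar\theta\|_*+\Lambda\epsilon,$$

and the first claim follows by induction.

We next remove the noise of the small batches. For $j<t$ and $z\in\mathbb C^S$, let

$$\Phi^{(j)}(z)=f\circ G_\xi^{\,t-j-1}\{G_\xi(\theta_j)-\rho z\},$$

where powers denote iteration. This function is determined by the anchor batch and the batches before $j$. It is holomorphic and bounded by $C$ on a ball of constant radius. Telescoping gives

$$f(\theta_t)-f(G_\xi^t\theta_0)=\sum_{j<t}\{\Phi^{(j)}(\zeta_{j,S})-\Phi^{(j)}(0)\}.$$

For $\zeta_j$ we have $\sigma\le\Lambda\epsilon$. The two parts of Lemma 2 bound each summand, and hence the sum, by $\Lambda\epsilon/\sqrt n$.

For the anchor batch, apply Lemma 2(ii) to $\Phi(x)=f(G_x^t\theta_0)$. By contraction,

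$$|\Phi(0)-f(\bar\theta)|\le C(1-c_0)^t\|\theta_0-\bar\theta\|.$$

Also $\dot\Phi(0)=\dot f(G_0^t\theta_0)\bar M_t$, where

$$\bar M_0=0,\qquad \bar M_{j+1}=\Pi_S\dot G(G_0^j\theta_0)\bar M_j-\rho\Pi_S.$$

The matrices $M_j(\bar\theta)$ obey this recursion with $\dot G$ evaluated at $\bar\theta$. Subtracting the recursions and using contraction gives $\|\dot\Phi(0)-\dot f(\bar\theta)M_t(\bar\theta)\|\le\Lambda\epsilon$.

By Lemma 2(i), we may therefore replace $\dot\Phi(0)$ by $\dot f(\bar\theta)M_t(\bar\theta)$, and then $\xi$ by $\bar\xi$, at a cost of $\Lambda\epsilon/\sqrt n$. This proves (12).

For (13), write $\hat\Psi_t(\theta_t)=\Psi(\theta_t)+\xi+\zeta_t$. Apply (12) to each coordinate of $\Psi$, and Lemma 2(i) to $\xi-\bar\xi$ and $\zeta_t$. $\Box$

### A.4 Screening

**Lemma 5.** *Suppose that $s_b\le d$, where either $b=\gamma$, or $b=\beta$ and $\mathcal B$ is correct. Then $\|b^*_{\hat S_b^c}\|\le\Lambda\epsilon$ and*
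$$\|b^*_{\hat S_b^c}\|^2+\tau\|b^*_{\hat S_b^c}\|_1\le C(\kappa_b+n^{-2}).$$

*Proof.* Let $\bar\theta$ equal $b^*$ in block $b$ and zero in the other block. Then $\bar\theta\in\mathcal D$ and $\Psi_b(\bar\theta)=0$, so Lemma 3 applies to the pilot. We suppress the other block, which stays zero.

Let $\mathcal I$ index the strong entries of $b^*$, and put $u=\|b^*_{\mathcal I^c}\|$. We have $|\mathcal I|\le d$ and $u^2\le\min(\kappa_b,\tau^2d)$.

Denote the thresholded iterates by $\vartheta_t$. Compare them with the run $\theta_t$ that uses the same $\hat\Psi_t$, has free set $\mathcal I$ and starts at $\bar\theta$. Put

$$D_t=\|\vartheta_t-\theta_t\|,\qquad x=\vartheta_t-\rho\hat\Psi_t(\vartheta_t),\qquad x^o=\theta_t-\rho\hat\Psi_t(\theta_t).$$

The anchor batch has size of order $n$. Lemmas 4 and 2(i) thus give $\|x^o-b^*\|_\infty\le C_1\lambda$ for every $t$, with $C_1$ independent of $C_\ell$. Let $\nu=(C_1+1)\lambda$, and take $C_\ell$ so large that $\ell\ge(1+1/c_0)\nu$.

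We show by induction that

$$D_{t+1}\le(1-c_0)D_t+u.\tag{14}$$

The earlier instances of (14) imply $D_t\le D_0+u/c_0\le\Lambda\epsilon$. Write $x-x^o=e+\delta$, where $e=G(\vartheta_t)-G(\theta_t)$. Lemma 1 gives $\|e\|\le(1-2c_0)D_t$, and Lemma 2(i) gives $\|\delta\|_\infty\le\Lambda D_t/\sqrt n$. In particular, $\|\delta\|_\infty\le\lambda$ and $\|\delta_{\mathcal I}\|\le\Lambda\epsilon D_t$.

There are four cases for the error $|\vartheta_{t+1,j}-\theta_{t+1,j}|$.

- If $j\in\mathcal I$ is kept, the error is $|e_j+\delta_j|$.
- If $j\in\mathcal I$ is set to zero, the error is $|x_j^o|\le|e_j+\delta_j|+\ell$. Since $|x_j^o|\ge\tau-\nu$, we have $|e_j+\delta_j|\ge\ell/c_0$. The error is thus at most $(1+c_0)|e_j+\delta_j|$.
- If $j\notin\mathcal I$ is set to zero, the error is $|b_j^*|$.
- If $j\notin\mathcal I$ is kept, then $|x_j-b_j^*-e_j|\le\nu$ implies $|b_j^*+e_j|\ge\ell-\nu\ge\nu/c_0$. The error is at most $|e_j|+\nu\le(1+c_0)|e_j|+|b_j^*|$.

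Hence $D_{t+1}\le(1+c_0)(1-2c_0+\Lambda\epsilon)D_t+u$, which gives (14). It follows that $D_T\le C(u+1/n)$.

Every retained entry exceeds $\ell$ in modulus. The final support thus has size at most $d+(D_T+u)^2/\ell^2\le Cd$, and it is not discarded.

For $j\in\mathcal I$ we have $|\theta_{T,j}|\ge|b_j^*|-\nu\ge|b_j^*|/2$. So the missed strong entries satisfy

$$\tau\|b^*_{\mathcal I\setminus\hat S_b}\|_1\le\|b^*_{\mathcal I\setminus\hat S_b}\|^2\le4D_T^2.$$

Adding the weak entries proves both claims. $\Box$

### A.5 Balancing

The next lemma requires no sparsity of $\eta^*$. Recall that $|\hat S|\le3Ld$ by construction.

**Lemma 6.** *At every offset visited in Step 2, $\theta(v)$ is admissible. Let $\Gamma_b$ be the value of $\|g_b(v)\|$ at the start of the sweep of block $b$. Then*
$$\|g(\hat v)\|_\infty\le4\ell,\qquad \|\hat v_b\|^2+\tau\|\hat v_b\|_1\le C\Gamma_b^2.$$

*Proof.* First suppose that $\theta(v),\theta(v^+)\in\mathcal D$. Equation (8) gives $\|\theta(v^+)-\theta(v)\|\le C\|v^+-v\|$. Apply Lemma 3 and (13) at both points. The matrix in (13) is bounded and Lipschitz, so Lemma 2(i) yields $\|\hat g^{(1)}(v)-g(v)\|_\infty\le C\lambda$ and

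$$\|\hat g^{(i)}(v^+)-\hat g^{(i)}(v)-g(v^+)+g(v)\|_\infty\le Ci\lambda\|v^+-v\|+\Lambda\epsilon/\sqrt n.\tag{15}$$

Within a sweep, we prove by induction that $\theta(v_i)$ is admissible and that

$$\|\check g_i-g_b(v_i)\|_\infty\le\ell_i/2,\qquad \|y_i\|\le(1-3c_0)^i\Gamma_b.\tag{16}$$

The first inequality has a useful consequence. Each non-zero $y_{ij}$ has the sign of $g_{bj}(v_i)$, and

$$|g_{bj}(v_i)|\ge|y_{ij}|+\ell/2.\tag{17}$$

The first sweep starts at the admissible point $\theta(0)$, and the second starts where the first ends. Thus $\Gamma_b\le C$. For large $C_\ell$, the first part of (16) holds at $i=0$, and (17) gives the second.

Assume the claims at $i$. By (17), $y_i'g_b(v_i)\ge\|y_i\|^2$. Since $\rho H\preceq I$, moving block $b$ of $\theta(v_i)$ by $-t\rho y_i$, for $0\le t\le1$, does not increase $\mathcal L_b$. For $b=\gamma$ this path stays in $3\mathcal D$, because $\rho\|y_i\|\le\rho\|g_\gamma(v_i)\|\le2K_1$. For $b=\beta$ the Hessian is constant along the path.

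Minimising over the free coordinates can only lower the loss further. Also $v_\beta=0$ throughout the first sweep. Hence $\theta(v)$ is admissible on the whole segment from $v_i$ to $v_{i+1}$.

By implicit differentiation, the derivative of $g_b$ with respect to $v_b$ is the Schur complement of the $\hat S$-block of $H$. Its eigenvalues lie between the extreme eigenvalues of $H$. Therefore, on $\hat S^c$,

$$g_b(v_{i+1})-g_b(v_i)=-\rho W_iy_i,\qquad \|I-\rho W_i\|\le1-3c_0,$$

where $W_i$ is an average of such complements. Substituting in (4) gives

$$\check g_{i+1}=(\check g_i-y_i)+(I-\rho W_i)y_i+z_i.$$

By (15), the error $z_i$ satisfies

$$\|z_i\|_\infty\le C(i+2)(1-3c_0)^i\lambda+\Lambda\epsilon/\sqrt n\le\frac{\ell}{2(i+1)(i+2)}=\frac{\ell_{i+1}-\ell_i}{2}.$$

The second inequality holds for all $i<T$ when $C_\ell$ is large, since $C$ does not depend on $C_\ell$. This proves the first part of (16) at $i+1$.

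The norm $\|y_{i+1}\|$ is the Euclidean distance from $\check g_{i+1}$ to the cube $[-\ell_{i+1},\ell_{i+1}]^p$. That cube contains $\check g_i-y_i+z_i$. The second part of (16) follows, completing the induction.

At the end of the sweep, $\|g_b(v_T)\|_\infty\le3\ell_T/2+\|y_T\|\le4\ell$. The second sweep leaves $g_\gamma$ unchanged.

Finally, (16) gives $\sum_i\|y_i\|\le C\Gamma_b$, and hence $\|g_b(v_i)\|\le C\Gamma_b$. By (17),

$$\ell\|y_i\|_1\le2y_i'g_b(v_i)\le C\Gamma_b\|y_i\|.$$

Summing over $i$ proves the bounds on $\hat v_b$. $\Box$

### A.6 Proof of Proposition 2

We mix over sparse supports, as in Cai and Guo (2017). Let $\alpha^2=\iota L/(6n)$, so that $k\alpha^2\le n^{-1/(2K)}$.

**The null laws.** Write $X=(1,Z')'$ and $Y=A(2+W)$, where $W\in\{-1,1\}$. Under $P_0$, the treatment is independent of $(W,Z)$, with $P_0(A=1)=2/3$, and $W$ is uniform. Given $W=w$, the entries of $Z$ are independent and symmetric on $\{-1,0,1\}$, with variance $\nu_w$.

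For $\mathcal P_1$, take $\nu_1=\nu_{-1}=1$. For $\mathcal P_2$, take $\nu_1=1/2$ and $\nu_{-1}=1$. In both cases $\gamma^*=(\log2,0,\dots,0)'$, $\beta^*=(2,0,\dots,0)'$ and $\mu^*=2$.

**The alternatives.** For a set $J$ of $k$ coordinates of $Z$, let $f_J=1$ when $A=0$. When $A=1$, put

$$f_J=\prod_{j\in J}(1+\alpha Z_j)\Big\{1+\alpha W\sum_{j\in J}(Z_j-\alpha)\Big\}\qquad\text{for }\mathcal P_1,$$

$$f_J=\exp\Big(\alpha\sum_{j\in J}Z_j\Big)\Big/N_W,\quad N_w=\{1+\nu_w(\cosh\alpha-1)\}^k\qquad\text{for }\mathcal P_2.$$

Then $E_0f_J=1$. For two such sets with $h=|J\cap\tilde J|$, we claim that

$$0\le E_0(f_Jf_{\tilde J})\le e^{3\alpha^2h}.\tag{18}$$

For $\mathcal P_2$, the expectation given $A=1$ and $W$ is at most $(\cosh2\alpha)^h\le e^{2\alpha^2h}$.

For $\mathcal P_1$, average over $W$ and tilt the law of $Z$ by the two products. The tilt has normalising constant $(1+\alpha^2)^h$ and preserves independence. Coordinates in exactly one set acquire mean $\alpha$, and those in both acquire mean $2\alpha/(1+\alpha^2)$. Writing $\tilde E$ for the tilted expectation, we get

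$$E_0(f_Jf_{\tilde J}\mid A=1)=(1+\alpha^2)^h\Big[1+\alpha^2\tilde E\Big\{\sum_{j\in J\cap\tilde J}(Z_j-\alpha)\Big\}^2\Big].$$

The last expectation is at most $h+h^2\alpha^2\le2h$. This proves (18).

Let $\mathcal E_J=\{|\alpha\sum_{j\in J}Z_j|\le1/2\}$, on which $f_J\ge0$. Define $P_J$ by a density proportional to $f_J1_{\mathcal E_J}$ with respect to $P_0$. Hoeffding's inequality gives $P_0(\mathcal E_J^c)\le n^{-8}$. By (18) and the Cauchy–Schwarz inequality, this density differs from $f_J$ by $O(n^{-4})$ in $L_1(P_0)$.

The density is bounded above by an absolute constant. On $\mathcal E_J$, its $(A,Z)$-marginal is bounded below by a positive absolute constant. The moment, eigenvalue and positivity conditions of Assumption 1 therefore hold for large $K$.

**Indistinguishability.** Draw $J$ and $\tilde J$ independently and uniformly. The moment generating function of the hypergeometric variable $h$ is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Let $\bar f$ be the average over $J$ of the $n$-fold products of $f_J$. Since $e^{3n\alpha^2}=p^{\iota/2}$, inequality (18) gives

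$$E_0(\bar f-1)^2\le\Big(1+\frac{k\,p^{\iota/2}}{p-1}\Big)^k-1\to0.$$

Replacing each $f_J$ by the density of $P_J$ changes $\bar f$ by $O(n^{-3})$ in $L_1$. The total variation distance between $P_0^n$ and the mixture of the $P_J^n$ thus tends to zero.

**Separation in $\mathcal P_1$.** Under $P_J$, the odds of treatment are $2\prod_{j\in J}(1+\alpha Z_j)$. This is a logistic model with slopes $\operatorname{artanh}\alpha$ on $J$ and intercept $\log2+o(1)$. Also

$$E(Y\mid A=1,X)=2+\alpha\sum_{j\in J}(Z_j-\alpha).$$

Hence $P_J\in\mathcal P_1$. Before truncation, $Z_j$ for $j\in J$ has mean $\alpha$ among the treated and zero among the untreated. It follows that

$$\mu^*=2-k\alpha^2/3+O(n^{-3}).$$

**Separation in $\mathcal P_2$.** Weight the law of the treated by $\exp(-\alpha\sum_{j\in J}Z_j)$. The resulting measure is proportional to $1_{\mathcal E_J}N_W^{-1}\,dP_0$. It is invariant under $Z\mapsto-Z$, as is the law of the untreated.

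The equations $\Psi=0$ are therefore solved with $\gamma^*$ having slopes $\alpha$ on $J$, no other slopes and intercept $\log2+o(1)$. The vector $\beta^*$ has no slopes, and its intercept is

$$2+\frac{N_{-1}-N_1}{N_{-1}+N_1}+O(n^{-4})=2+\frac{k\alpha^2}{8}\{1+o(1)\}.$$

Thus $P_J\in\mathcal P_2$. The intercept equation of $\Psi_\beta=0$ gives $\mu^*=E(AY)+E\{(1-A)X'\}\beta^*$, so that

$$\mu^*=2+\frac{k\alpha^2}{24}\{1+o(1)\}.$$

**Conclusion.** In both classes, the targets under $P_0$ and under every $P_J$ differ by at least $ck\alpha^2$. By Le Cam's testing argument, any estimator errs by half this amount with probability at least $1/2-o(1)$ under one of these laws.

For the term $n^{-1/2}$, compare the null law of $\mathcal P_1$ with the same law modified so that $P(W=1)=1/2+c/\sqrt n$. Both laws belong to both classes, and their targets differ by $2c/\sqrt n$. For small $c$, their $n$-fold products are within total variation distance $1/2$. Taking the larger of the two lower bounds proves the proposition. $\Box$
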